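# Planar Completion of Subspaces for Symmetric Indefinite Systems: Sharp Bounds on the Look-Ahead Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar conjugate gradient (CG) methods repair a direction of nearly zero curvature by adding one more direction. We ask whether every subspace can be repaired in this way, and how well. Consider the symmetric matrices $A$ with spectrum in $[-M,-m]\cup[m,M]$, and let $\kappa=M/m>1$. We determine the largest $\gamma_s$ such that every subspace $V$ can always be enlarged, inside $V+AV+\dots+A^sV$, to a subspace with no Ritz value in $(-\gamma_s,\gamma_s)$. One new direction for each Ritz value in that interval suffices. The number $\gamma_s$ depends on no dimension, equals $(\sqrt{M^2+8m^2}-M)/2$ for $s=1$, and is of order $m\min\{1,s^2/\kappa\}$. Hence the worst-case depth needed to recover half of the spectral gap is of order $\sqrt\kappa$, whereas look-ahead by whole Krylov subspaces needs at least order $\kappa$. In the norm defined by $|A|$, the optimal constant is of order $\min\{1,s^2/\kappa,\sqrt{s/\kappa}\}$. Finally, we obtain a planar scheme whose normalized pivots, in exact arithmetic, have no eigenvalue of modulus below $\gamma_s/2$.

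**Key Words.** Planar conjugate gradient, indefinite matrices, Ritz values, look-ahead, pairs of quadratic forms.

## 1. Introduction

We consider the real symmetric linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is nonsingular and possibly indefinite, as in the Newton equation of a nonconvex problem. We fix $0<m<M$, set $\kappa=M/m$, and call $A$ *admissible* if its spectrum lies in

$$\Sigma=\Sigma_-\cup\Sigma_+,\qquad \Sigma_-=[-M,-m],\quad \Sigma_+=[m,M].$$

A Ritz–Galerkin method approximates the solution $x^*$ by the point $x_S$ of a subspace $S$ whose residual is orthogonal to $S$. Let $\operatorname{gap}(S)$ be the smallest modulus of a Ritz value of $A$ on $S$. The map $b\mapsto x_S$ has norm $1/\operatorname{gap}(S)$. If $A$ is definite, every subspace has gap at least $m$. Otherwise the gap may vanish, and this is the breakdown of the CG method (Ref. 1).

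The planar methods of Luenberger (Ref. 2), Hestenes (Ref. 3) and Fasano (Ref. 4) respond to a small pivot $p_k^TAp_k$ by adding a second direction $q_k$. In Algorithm FLR of Ref. 4, $q_k$ is $Ap_k$ made conjugate to the earlier directions. Thus the subspace under repair is a Krylov subspace of one vector, and the new direction comes from one product with $A$. We remove both restrictions. For an arbitrary subspace $V$ and a *depth* $s\ge1$, put

$$V_s=V+AV+\dots+A^sV .$$

*Can $V$ be repaired by adding one direction of $V_s$ for each small Ritz value, and what is the largest gap that can be guaranteed?*

The closest earlier results are of two kinds.

- *Whole Krylov subspaces.* Greenbaum, Druskin and Knizhnerman (Ref. 5) proved that one of any two consecutive Krylov subspaces of a vector has gap at least a constant multiple of $m^2/M$. Ref. 6 gives recent residual bounds of this every-other-step type. Composite-step and look-ahead methods (Refs. 7, 8) likewise skip to a later Krylov subspace. For a general $V$, skipping one step is not enough. In the direct sum of two problems that break down at steps one and two respectively, both $V$ and $V+AV$ have gap zero.
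- *Spectral splitting.* If $P_\pm$ are the spectral projectors of $A$ for $\Sigma_\pm$, then $P_+V\oplus P_-V$ has gap at least $m$. Lewin and Séré (Ref. 9) study such splittings as a remedy for spectral pollution. However, approximating $P_\pm$ on $\Sigma$ to a fixed small accuracy requires polynomials of degree of order $\kappa$ (Ref. 10).

To our knowledge, the question above has not been considered. We prove that the repair is always possible, and we characterize the optimal gap $\gamma_s$ exactly. With

$$\sinh^2\omega=\frac{2}{\kappa-1}\quad(\omega>0),\qquad \sigma=\sinh^2(s\omega), \tag{2}$$

it satisfies

$$\gamma_1=\frac{\sqrt{M^2+8m^2}-M}{2},\qquad \frac{\sigma}{1+\sigma}\le\frac{\gamma_s}{m}\le\frac{\sigma}{\sqrt{1+\sigma^2}} . \tag{3}$$

The case $s=1$ gives the best constant in the theorem of Ref. 5 and extends it to all subspaces, including block Krylov subspaces. For larger $s$ the gap initially grows like $s^2$, and any depth $s\ge\sqrt{\kappa/2}$ yields gap $m/2$. We show that whole Krylov subspaces guarantee at most linear growth in $s$. Thus both earlier remedies need depth at least of order $\kappa$, where planar steps need only order $\sqrt\kappa$.

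In the sequel, $\|\cdot\|$ is the Euclidean norm and $\|x\|_E^2=x^T|A|x$ defines the energy norm. We write $\mathcal K_j=\operatorname{span}\{b,\dots,A^{j-1}b\}$. The real polynomials of degree at most $s$ form the space $\mathcal P_s$, and $T_s$ is the Chebyshev polynomial. We use the classical alternation, duality and Bernstein theorems of approximation theory (Ref. 11). Arithmetic is exact throughout.

Section 2 defines planar completions and a scheme based on them. Section 2.1 reduces their existence to a polynomial inequality, Section 2.2 determines the optimal constants, and Section 2.3 analyzes the scheme. Section 3 contains the conclusions.

## 2. Planar Completions

Let $h$ be a positive function on the spectrum of $A$, and let the columns of $Q$ be a basis of $S$. The *$h$-Ritz values* on $S$ are the eigenvalues of the pencil $Q^TAQ-\lambda\,Q^Th(A)Q$, and $\operatorname{gap}_h(S)$ is their smallest modulus. We set $\operatorname{gap}_h(\{0\})=\infty$. Unless stated otherwise, $h=1$. For $h(t)=|t|$ we write $\operatorname{gap}_E$.

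Suppose $V$ has exactly $d$ $h$-Ritz values in $(-\gamma,\gamma)$, counted with multiplicity. A *planar $\gamma$-completion of depth $s$* of $V$ is a subspace $S$ with

$$V\subseteq S\subseteq V_s,\qquad \dim S=\dim V+d,\qquad \operatorname{gap}_h(S)\ge\gamma .$$

By interlacing, fewer than $d$ new directions never suffice.

Table 1 shows how completions lead to a method made only of line steps and planar steps. As usual, $u$ and $v$ are conjugate if $u^TAv=0$.

**Table 1: Algorithm PC($s$) for the system (1), with $b\neq0$.**

> **Step 0.** Set $S=\{0\}$, $x=0$, $i=1$.
>
> **Step 1.** Choose a planar $\gamma_s$-completion $U_i$ of $\mathcal K_{is}$, of depth $s$.
>
> **Step 2.** If $S=U_i$, stage $i$ ends: increase $i$ by one and go to Step 1. Otherwise choose a nonzero $p\in U_i$ conjugate to $S$. If $\operatorname{gap}(S+\operatorname{span}\{p\})\ge\gamma_s$, go to Step A; else go to Step B.
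>
> **Step A.** Set $D=\operatorname{span}\{p\}$ and go to Step 3.
>
> **Step B.** Choose $q\in U_i$, conjugate to $S$, with $\operatorname{gap}(S+\operatorname{span}\{p,q\})\ge\gamma_s$. Set $D=\operatorname{span}\{p,q\}$.
>
> **Step 3.** Move $x$ to the stationary point of $y^TAy/2-b^Ty$ on $x+D$, and replace $S$ by $S+D$. If $Ax=b$, STOP. Otherwise go to Step 2.

### 2.1. Existence Results

For $d=1$ the following lemma is a form of Yuan's lemma (Ref. 12). A related half-plane criterion holds for complex higher-rank numerical ranges (Ref. 13). We prove the version we need from the standard decomposition of a symmetric pencil.

**Lemma 2.1.** Let $B,C$ be real symmetric matrices. Suppose $\theta B+(1-\theta)C$ has at least $d$ nonnegative eigenvalues for all $\theta$ in a dense subset of $[0,1]$. Then $B$ and $C$ are both positive semidefinite on some subspace of dimension $d$.

**Proof.** By continuity, the hypothesis holds on all of $[0,1]$. Arbitrarily near $(B,C)$ there are nonsingular $B'\succ B$ and $C'\succ C$ such that $C'^{-1}B'$ has simple eigenvalues, since the excluded pairs form a proper algebraic set. The set of $d$-dimensional subspaces is compact, so it suffices to treat such pairs. We drop the primes. Every convex combination now has at least $d$ positive eigenvalues.

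The complex eigenvectors, defined by $Bz_i=\mu_iCz_i$, satisfy $z_i^TBz_j=z_i^TCz_j=0$ for $i\ne j$, and $z_i^TCz_i\neq0$. Hence the real space is a direct sum of lines and planes, mutually orthogonal for both forms.

Consider the plane $\{\zeta z+\bar\zeta\bar z:\zeta\in\mathbb C\}$ of a nonreal eigenvalue $\mu$. On it the two forms are

$$2\operatorname{Re}(\mu\zeta^2z^TCz),\qquad 2\operatorname{Re}(\zeta^2z^TCz),$$

and this pair takes every value in $\mathbb R^2$. So each convex combination has exactly one positive eigenvalue on the plane, and the plane contains a vector where both forms are positive.

Select one such vector in each plane, and one in each line on which both forms are positive. Let $e$ be their number, and put $r=d-e$. If $r\le0$, we are done.

Lines on which both forms are negative contribute no positive eigenvalue. Each remaining line is spanned by a vector $u_i$ where the forms take the values $(1-a_i,-a_i)$, or by a vector $u'_j$ where they take the values $(a'_j-1,a'_j)$. Here $a_i,a'_j\in(0,1)$. The convex combination takes the values $\theta-a_i$ and $a'_j-\theta$ at these vectors. The cases $\theta=1$ and $\theta=0$ show that there are at least $r$ lines of each kind.

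Order them so that $a_1\le a_2\le\cdots$ and $a'_1\ge a'_2\ge\cdots$. If $a_i\ge a'_{r+1-i}$ for some $i\le r$, then at $\theta=a_i$ there are at most $e+(i-1)+(r-i)<d$ positive eigenvalues, a contradiction. Therefore both forms take the positive value $a'_{r+1-i}-a_i$ at $u_i+u'_{r+1-i}$. These $r$ vectors and the $e$ selected ones are mutually orthogonal for both forms, so they span the required subspace. $\square$

The next theorem reduces the completion problem to a scalar inequality in which $V$ does not appear.

**Theorem 2.1.** Let $A$ be any symmetric matrix and let $\gamma>0$. Suppose that for every $\theta$ in a dense subset of $(0,1)$ there is $g\in\mathcal P_s$ with

$$\theta\,(t-\gamma h(t))\,(g(t)+1)^2\ \ge\ (1-\theta)\,(t+\gamma h(t))\,(g(t)-1)^2 \tag{4}$$

at every eigenvalue $t$ of $A$. Then every subspace $V$ has a planar $\gamma$-completion of depth $s$ with respect to $h$.

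**Proof.** Decreasing $\gamma$ slightly preserves both (4) and the number $d$. By compactness, we may therefore assume that $\pm\gamma$ are not $h$-Ritz values on $V$. Then the quadratic forms $F$ of $A-\gamma h(A)$ and $G$ of $A+\gamma h(A)$ are nondegenerate on $V$. Let $n_+$ and $n_-$ count the $h$-Ritz values on $V$ above $\gamma$ and below $-\gamma$, so that $\dim V=n_++n_-+d$.

Write $V_s=V\oplus Y$. Let $\hat F,\hat G$ be the Schur complements on $Y$ obtained by eliminating $V$. On $V\times V\times Y$ consider

$$\Phi(v,v',y)=\theta F(v+y)-(1-\theta)G(v'+y).$$

Completing the squares in $v$ and $v'$ shows that $\Phi$ is congruent to the direct sum of

$$\theta F|_V,\qquad -(1-\theta)G|_V,\qquad \theta\hat F-(1-\theta)\hat G .$$

The first two summands have exactly $n_+$ and $n_-$ nonnegative eigenvalues.

For $u\in V$, the vectors $g(A)u+u$ and $g(A)u-u$ lie in $V_s$ and have the same $Y$-component. Write them as $v+y$ and $v'+y$. The map $u\mapsto(v,v',y)$ is linear, and it is injective because $v-v'=2u$. By (4), $\Phi\ge0$ on its image. Hence $\Phi$ has at least $\dim V$ nonnegative eigenvalues, and the third summand has at least $d$.

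Lemma 2.1 now gives a $d$-dimensional $Z\subseteq Y$ on which $\hat F\ge0$ and $\hat G\le0$. On $S=V\oplus Z$, the form $F$ has $n_++d$ nonnegative eigenvalues and $G$ has $n_-+d$ nonpositive eigenvalues. These numbers count the $h$-Ritz values on $S$ in $[\gamma,\infty)$ and in $(-\infty,-\gamma]$. Their sum is $\dim S$, so $\operatorname{gap}_h(S)\ge\gamma$. $\square$

If $h$ is even, replacing $g(t)$ by $-g(-t)$ turns a solution of (4) on $\Sigma$ for $\theta$ into one for $1-\theta$. It therefore suffices to consider $1/2<\theta<1$.

### 2.2. Optimal Constants

We shall use the shifted Chebyshev polynomial

$$\chi(t)=T_s\!\left(\frac{2t+M+m}{M-m}\right).$$

It satisfies $|\chi|\le1$ on $\Sigma_-$, and by (2) we have $\chi\ge\chi(m)=\cosh(2s\omega)=1+2\sigma$ on $\Sigma_+$. Let $-m=y_0>\dots>y_s=-M$ be its extremal points, with Lagrange polynomials $L_j$. Since $\chi(y_j)=(-1)^j$ is the sign of $L_j(m)$, and $m>y_0$,

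$$\sum_j|L_j(m)|=1+2\sigma,\qquad L_0(m)\ge1. \tag{5}$$

#### 2.2.1. The gap in the Euclidean norm

For $0\le\gamma<m$ and $|t|>\gamma$, put

$$w(t)=\sqrt{t^2-\gamma^2},\qquad W(t)=\sqrt{\frac{t+\gamma}{t-\gamma}}=\frac{|t+\gamma|}{w(t)}=\frac{w(t)}{|t-\gamma|},$$

and define

$$\Lambda(\gamma)=\max\{f(m):\ f\in\mathcal P_s,\ |f|\le W\text{ on }\Sigma_-\}.$$

On $\Sigma_-$ the weight $W$ is positive, continuous in $(t,\gamma)$ and decreasing in $\gamma$. Hence $\Lambda$ is continuous and nonincreasing, and $\Lambda(0)\ge\chi(m)>1$. Meanwhile $W(m)$ increases from $1$ to $\infty$ with $\gamma$. We **define** $\gamma_s$ as the unique solution in $(0,m)$ of

$$\Lambda(\gamma)=W(m). \tag{6}$$

In the rest of this subsection, $\gamma=\gamma_s$. By the weighted alternation theorem, there are a polynomial $f$ of degree $s$ and points $t_0>\dots>t_s$ of $\Sigma_-$ such that $|f|\le W$ on $\Sigma_-$ and $f(t_j)=(-1)^jW(t_j)$. All zeros of $f$ lie between these points, so its leading coefficient is positive. Let $\ell_j$ be the Lagrange polynomials of the $t_j$. Since $\ell_j(m)$ has sign $(-1)^j$, interpolation shows that $f$ attains the maximum $\Lambda(\gamma)$:

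$$f(m)=\sum_j|\ell_j(m)|\,W(t_j)=\Lambda(\gamma)=W(m). \tag{7}$$

**Theorem 2.2.** Let $s\ge1$.

(i) For every admissible $A$, every subspace has a planar $\gamma_s$-completion of depth $s$.

(ii) There are an admissible $A$ and a line $V$ such that every $S$ with $V\subseteq S\subseteq V_s$ has $\operatorname{gap}(S)\le\gamma_s$.

**Proof.** (i) Fix $\theta\in(1/2,1)$ and put $\xi=\gamma/(2\theta-1)>\gamma$. Then (4) reads $\Psi\ge0$, where

$$\Psi=(\xi+\gamma)(t-\gamma)(g+1)^2-(\xi-\gamma)(t+\gamma)(g-1)^2 .$$

Expansion gives the identity

$$\tfrac12\gamma(t-\xi)\Psi=\big[\gamma(t-\xi)g+\xi t-\gamma^2\big]^2-w(\xi)^2w(t)^2 . \tag{8}$$

Suppose $H\in\mathcal P_{s+1}$ satisfies

$$H(\xi)=w(\xi),\qquad (t-\xi)\big(H(t)^2-w(t)^2\big)\ge0\ \text{ on }\Sigma. \tag{9}$$

Then

$$g(t)=\frac{w(\xi)H(t)-\xi t+\gamma^2}{\gamma(t-\xi)}$$

belongs to $\mathcal P_s$, and the right side of (8) equals $w(\xi)^2(H^2-w^2)$. Thus $\Psi\ge0$ on $\Sigma\setminus\{\xi\}$, and on $\Sigma$ by continuity. By Theorem 2.1, it remains only to construct $H$.

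Let $H_1=(t-\gamma)f$, so that $|H_1|/w=|f|/W$. This ratio is at most $1$ on $\Sigma_-$. On $(\gamma,\infty)$ it is strictly increasing, because $f$ is positive and increasing there while $W$ decreases. By (7), it equals $1$ at $m$.

*Case $\xi\ge m$.* Take $H=w(\xi)H_1/H_1(\xi)$. The factor multiplying $H_1$ is at most $1$, so (9) follows from the properties of the ratio.

*Case $\gamma<\xi<m$.* Here $H_1(\xi)<w(\xi)<w(m)$. Hence some convex combination $H$ of $H_1$ and the constant $w(m)$ satisfies $H(\xi)=w(\xi)$. Both polynomials are bounded in modulus by $w$ on $\Sigma_-$, and so is $H$.

The zeros of $H_1$ are real and at most $\gamma$, so $H_1$ is convex on $(\gamma,\infty)$, where $w$ is concave. Thus $H-w$ is convex there, and it vanishes at $\xi$ and at $m$. It is therefore nonnegative on $\Sigma_+$, which proves (9).

(ii) Take $A=\operatorname{diag}(m,t_0,\dots,t_s)$ and $V=\operatorname{span}\{p\}$, where the squared entries of $p$ are

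$$\frac1{w(m)},\quad \frac{|\ell_0(m)|}{w(t_0)},\quad\dots,\quad\frac{|\ell_s(m)|}{w(t_s)} .$$

By (7),

$$p^T(A+\gamma I)p=W(m)-\sum_j|\ell_j(m)|W(t_j)=0.$$

Every $x\in V_s$ has the form $\phi(A)p$ with $\phi\in\mathcal P_s$, and

$$x^T(A-\gamma I)x=\frac{\phi(m)^2}{W(m)}-\sum_j\frac{|\ell_j(m)|\,\phi(t_j)^2}{W(t_j)}\le0 .$$

The inequality follows from $\phi(m)=\sum_j\ell_j(m)\phi(t_j)$, the Cauchy–Schwarz inequality and (7). Hence, whenever $V\subseteq S\subseteq V_s$, the largest Ritz value on $S$ lies in $[-\gamma,\gamma]$. $\square$

Thus the worst case over all subspaces already occurs for a single direction, and adding more than $d$ directions does not improve the guarantee.

**Proposition 2.1.** The numbers $\gamma_s$ satisfy (3).

**Proof.** Put $\rho=W(m)=1/W(-m)$. On $\Sigma_-$ we have $1/\rho\le W\le1$. Thus $\chi/\rho$ competes in the definition of $\Lambda$, and (6) gives $\rho^2\ge1+2\sigma$. This is the lower bound in (3).

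Interpolating $f$ at the points $y_j$ and using (5), we obtain

$$\rho\le\sum_j|L_j(m)|W(y_j)\le1+2\sigma-L_0(m)(1-1/\rho)\le2\sigma+1/\rho .$$

Since $\rho-1/\rho=2\gamma/\sqrt{m^2-\gamma^2}$, this is the upper bound.

Let $s=1$. As $W$ is concave on $\Sigma_-$, only the constraints at the endpoints matter. So, for every $\gamma\in(0,m)$,

$$(M-m)\Lambda(\gamma)=(M+m)W(-m)+2mW(-M).$$

Take the positive root of $\gamma(M+\gamma)=2m^2$. Then $W(-M)=w(m)/m$, and the right side equals

$$\frac{(M+m)(m-\gamma)+2(m^2-\gamma^2)}{w(m)}=\frac{(M-m)(m+\gamma)}{w(m)} .$$

Hence this root solves (6). $\square$

The two bounds in (3) differ by a factor of at most $\sqrt2$. Put $\tau_s=\sigma/(1+\sigma)=\tanh^2(s\omega)$. From $\sinh(s\omega)\ge s\sinh\omega$ and $\tanh(s\omega)\le s\tanh\omega$ we get

$$\frac{2s^2}{\kappa-1+2s^2}\le\tau_s\le\min\Big\{1,\frac{2s^2}{\kappa+1}\Big\}. \tag{10}$$

So $\gamma_s$ is of order $m\min\{1,s^2/\kappa\}$. In particular, $s\ge\sqrt{\kappa/2}$ implies $\gamma_s\ge m/2$. Conversely, $\gamma_s\ge m/2$ forces $\sigma\ge1/\sqrt3$, and hence $s\ge0.49\sqrt{\kappa-1}$.

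If $V=\mathcal K_k$ and $s=1$, the only candidates for $S$ are $\mathcal K_k$ and $\mathcal K_{k+1}$. Therefore

$$\max\{\operatorname{gap}(\mathcal K_k),\operatorname{gap}(\mathcal K_{k+1})\}\ge\frac{\sqrt{M^2+8m^2}-M}{2},$$

and equality can occur for $k=1$.

#### 2.2.2. Comparison with whole Krylov subspaces

For $s>1$, one might simply take the best of $\mathcal K_k,\dots,\mathcal K_{k+s}$. The next result shows that this loses the quadratic growth in $s$.

**Proposition 2.2.** If $\kappa\ge15(s+2)$, there are an admissible $A$ and a vector $b$ such that

$$\operatorname{gap}(\mathcal K_j)\le 6(s+2)\,m/\kappa,\qquad j=1,\dots,s+1 .$$

**Proof.** Let $N\in\{s+1,s+2\}$ be even. Let $J$ be the tridiagonal matrix of order $N$ with off-diagonal entries $1$ and diagonal $(1,0,\dots,0,1)$. Put $\mu=3/\kappa\le1/(5N)$ and $\beta=\mu\sqrt{2N}<1$. Define

$$A_0=\begin{pmatrix}0&\beta e_1^T\\ \beta e_1&J\end{pmatrix},\qquad A=\frac M3A_0,$$

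and let $b$ be the first coordinate vector. Clearly $\|A_0\|\le3$, so $A$ is admissible if $A_0$ has no eigenvalue in $(-\mu,\mu)$.

Suppose $\lambda$ is such an eigenvalue, with eigenvector $(u_0,\dots,u_N)$. Write $\lambda=2\cos\varphi$ with $\varphi=\pi/2-\psi$ and $|\psi|\le1/(8N)$. Up to scaling, the last $N$ eigenvalue equations give

$$u_i=\cos\big((N+\tfrac12-i)\varphi\big)\quad(i\ge1),\qquad \beta u_0=-2\sin(N\varphi)\sin(\varphi/2).$$

Since $N$ is even, the remaining equation $\beta u_1=\lambda u_0$ becomes

$$\beta^2\big[\cot(\varphi/2)-\tan(N\psi)\big]=2\lambda\tan(N\psi).$$

The bound on $\psi$, with $N\ge2$, gives

$$\cot(\varphi/2)\ge0.93,\qquad |\tan(N\psi)|\le0.13,\qquad 2|\tan(N\psi)|\le1.1N|\lambda|.$$

So the left side is at least $1.6N\mu^2$ and the right side is at most $1.1N\mu^2$, a contradiction.

The compression of $A_0$ to $\mathcal K_j$ is its leading block of order $j$, which is zero for $j=1$. For $1\le j<N$, let $J_j$ be the leading block of $J$ of order $j$. The system $J_jy=e_1$ is solved by $y=(1,0,-1,0,\dots)$ if $j$ is odd, and by $y=(0,1,0,-1,\dots)$ if $j$ is even. The leading block of $A_0$ of order $j+1$ maps $(1,-\beta y)$ to $(-\beta^2y_1,0)$. Hence

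$$\operatorname{gap}(\mathcal K_{j+1})\le M\beta^2/3=6Nm/\kappa. \qquad\square$$

#### 2.2.3. The gap in the energy norm

For positive definite $A$, the point $x_S$ minimizes the energy norm of the error over $S$. In general, $\operatorname{gap}_E(S)$ is the inf-sup constant

$$\operatorname{gap}_E(S)=\min_{0\ne y\in S}\ \max_{0\ne x\in S}\ \frac{|y^TAx|}{\|y\|_E\|x\|_E}. \tag{11}$$

When it is positive, the estimate of Xu and Zikatanov (Ref. 14) states that

$$\|x^*-x_S\|_E\le\operatorname{gap}_E(S)^{-1}\min_{x\in S}\|x^*-x\|_E .$$

Let $c_s$ be the infimum, over admissible $A$ and subspaces $V$, of the largest $\operatorname{gap}_E(S)$ with $V\subseteq S\subseteq V_s$. Let $\eta_s<1$ be the error of the best uniform approximation of $\operatorname{sign}t$ on $\Sigma$ from $\mathcal P_s$, and put $\delta_s=(1-\eta_s)/(1+\eta_s)$.

**Theorem 2.3.** We have $c_1=2/(\kappa+1)$ and, for every $s\ge1$,

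$$\min\{\tau_s,\sqrt{\delta_s}\}\le c_s\le\min\{\tau_s,2\sqrt{\delta_s}\}. \tag{12}$$

The lower bound is achieved by planar completions. Up to absolute constant factors, $c_s$ equals $\min\{1,s^2/\kappa,\sqrt{s/\kappa}\}$.

**Proof.** *Lower bound.* Let $c=\min\{\tau_s,\sqrt{\delta_s}\}$. Write $c=\tanh2v$ and $\theta/(1-\theta)=e^{4u}$, with $u,v>0$. For $h(t)=|t|$ and $\gamma=c$, inequality (4) becomes

$$|g+1|\le e^{-2(u+v)}|g-1|\ \text{ on }\Sigma_-,\qquad |g-1|\le e^{2(u-v)}|g+1|\ \text{ on }\Sigma_+ .$$

Put $\alpha=\tanh(v+u)$ and $\beta=\tanh(v-u)$. The first condition means $g\in[-1/\alpha,-\alpha]$. If $u<v$, the second means $g\in[\beta,1/\beta]$. If $u\ge v$, the second holds whenever $g\ge\beta$.

If $u<v$, then $\alpha,\beta\le c\le\sqrt{\delta_s}$. The best approximant of the sign, divided by $\sqrt{1-\eta_s^2}$, maps $\Sigma_\pm$ into $\pm[\sqrt{\delta_s},1/\sqrt{\delta_s}]$. It therefore satisfies both conditions.

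If $u\ge v$, take

$$g=-\alpha+\tfrac12(1/\alpha-\alpha)(\chi-1).$$

The first condition holds. On $\Sigma_+$ we have $g\ge-\alpha+\sigma(1/\alpha-\alpha)\ge\beta$, because

$$\frac{\alpha(\alpha+\beta)}{1-\alpha^2}=\frac{\sinh(u+v)\sinh2v}{\cosh(u-v)}\le e^{2v}\sinh2v=\frac c{1-c}\le\sigma .$$

Theorem 2.1 now gives the lower bound.

*Upper bounds.* Given a finitely supported positive measure $\mu$ on $\Sigma$, let $A$ be diagonal with the support points as entries. Choose $p$ so that $|a_{ii}|p_i^2=\mu(\{a_{ii}\})$, and put $V=\operatorname{span}\{p\}$. For $x=\phi(A)p$,

$$\|x\|_E^2=\int\phi^2\,d\mu,\qquad x^TAx=\int\phi^2\operatorname{sign}t\,d\mu .$$

First give mass $1$ to $m$ and mass $|L_j(m)|$ to $y_j$. By (5), the quotient $x^TAx/\|x\|_E^2$ equals $-\tau_s$ at $p$. By (5) and the Cauchy–Schwarz inequality,

$$\phi(m)^2\le(1+2\sigma)\sum_j|L_j(m)|\phi(y_j)^2\qquad(\phi\in\mathcal P_s),$$

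so the quotient is at most $\tau_s$ on $V_s$. As in Theorem 2.2(ii), $c_s\le\tau_s$.

Next, duality provides a finitely supported signed measure $\nu$ on $\Sigma$, of total variation $1$, which annihilates $\mathcal P_s$ and satisfies $\int\operatorname{sign}t\,d\nu=\eta_s$. Take $\mu=|\nu|$. In $L^2(\mu)$, the sign function has norm $1$ and distance at least $\eta_s$ from $\mathcal P_s$. Its projection on $\mathcal P_s$ thus has norm at most $\sqrt{1-\eta_s^2}$. Taking $y=p$ in (11), we obtain $c_s\le\sqrt{1-\eta_s^2}\le2\sqrt{\delta_s}$.

*Size of $\delta_s$.* Precise asymptotics for this approximation problem are in Ref. 10, but elementary bounds suffice here. Taking odd parts and rescaling shows that $\delta_s$ is the largest value of $\min_{\Sigma_+}g/\max_{\Sigma_+}g$ over odd $g\in\mathcal P_s$ that are positive on $\Sigma_+$. In particular $\delta_1=1/\kappa$. Since $\tau_1=2/(\kappa+1)\le\kappa^{-1/2}$, (12) gives the value of $c_1$.

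Let $r$ be the largest odd integer with $2r-1\le s$, so that $r\ge s/4$. The polynomial

$$g(t)=\int_0^{t/M}\big(T_r(y)/y\big)^2dy$$

is odd, increasing and in $\mathcal P_s$. The function $|T_r(y)|=|\sin(r\arcsin y)|$ is at most $\min\{1,ry\}$ on $[0,1]$, and at least $2ry/\pi$ on $[0,1/r]$. Hence $g(M)\le2r$ and $g(m)\ge(4r/\pi^2)\min\{1,r/\kappa\}$. This gives $\delta_s\ge\min\{1,s/\kappa\}/20$.

Conversely, let $s\le\kappa/2$, and scale a competing $g$ so that $\max_{[-M,M]}|g|=1$. Bernstein's inequality for $g(M\sin\vartheta)$ gives $|g|\le\pi s/(2\kappa)<1$ on $[-m,m]$. Thus $\max_{\Sigma_+}g=1$, while $g(m)\le2s/\kappa$. So $\delta_s\le\min\{1,2s/\kappa\}$, which is trivial for $s>\kappa/2$. Together with (10) and (12), these bounds prove the last assertion. $\square$

Thus, of any two consecutive Krylov subspaces, one has a Galerkin point whose energy error is within a factor $(\kappa+1)/2$ of the best in that subspace. With greater depth, the optimal factor $1/c_s$ decreases like $\kappa/s^2$ until $s$ is of order $\kappa^{1/3}$. From there until $s$ is of order $\kappa$, it decreases only like $\sqrt{\kappa/s}$.

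### 2.3. Convergence Results

**Theorem 2.4.** Let $A$ be admissible. Algorithm PC($s$) is well defined and solves (1) in at most $n$ steps of type A or B. At every such step,

$$\operatorname{gap}(D)\ge\gamma_s/2,\qquad \|x\|\le\|b\|/\gamma_s .$$

The first $i$ stages need at most $(i+1)s$ products with $A$. From the end of stage $i$ onward,

$$\|x^*-x\|\le\Big(\frac1m+\frac1{\gamma_s}\Big)\min_{y\in\mathcal K_{is}}\|b-Ay\| . \tag{13}$$

**Proof.** The spaces $U_i$ exist by Theorem 2.2. They are nested, since $U_i\subseteq\mathcal K_{(i+1)s}\subseteq U_{i+1}$. Inductively, $S\subseteq U_i$ and $\operatorname{gap}(S)\ge\gamma_s$. Hence $U_i$ is the direct sum of $S$ and its conjugate complement in $U_i$, so $p$ exists.

By interlacing, $S+\operatorname{span}\{p\}$ has at most one Ritz value in $(-\gamma_s,\gamma_s)$. The compression of $A$ to $U_i$ has no eigenvalue in this interval. For that compression, a polynomial interpolating $\operatorname{sign}t$ on the spectrum satisfies (4) for all $\theta$. Theorem 2.1, applied inside $U_i$ with no restriction on the degree, provides $q$. Subtracting its $S$-component makes it conjugate to $S$.

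For a basis $Q$ of $S$, put $R_S=Q(Q^TAQ)^{-1}Q^T$. This matrix does not depend on the basis, and its norm is $1/\operatorname{gap}(S)$. Conjugacy shows that $A$ is nondegenerate on $D$, and that

$$R_{S+D}=R_S+R_D,\qquad R_DAR_S=0 .$$

The first identity gives $\|R_D\|\le2/\gamma_s$. Step 3 adds $R_D(b-Ax)$ to $x$, so the two identities give $x=R_Sb$ by induction. This proves the bound on $\|x\|$.

For $y\in S$ we have $x-y=R_S(b-Ay)$ and $x^*-y=A^{-1}(b-Ay)$, which yields (13). Each step increases $\dim S$, and $x^*\in\mathcal K_n$, so the algorithm terminates as claimed. Finally, the first $i$ stages use only the action of $A$ on $\mathcal K_{(i+1)s}$. $\square$

With $s=\lceil\sqrt{\kappa/2}\,\rceil$, every line step satisfies $|p^TAp|\ge(m/4)\|p\|^2$, and both Ritz values of every planar step have modulus at least $m/4$. For comparison, suppose $m$ and $M$ are the extreme eigenvalue moduli of $A$. Then the threshold allowed for Algorithm FLR by formula (12) of Ref. 4 is at most $m/(2\kappa)$, because there $\|q_k\|\ge\|Ap_k\|\ge m\|p_k\|$.

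## 3. Conclusions and Perspectives

The principle of the planar methods, one new direction for each bad one, holds for every subspace. Its exact guarantee at depth $s$ is the number $\gamma_s$ of (6). Recovering half of the spectral gap takes worst-case depth of order $\sqrt\kappa$, against at least order $\kappa$ for whole Krylov subspaces. Quasi-optimality in the energy norm with a factor independent of $\kappa$ still takes depth of order $\kappa$.

Algorithm PC($s$) is a conceptual scheme, and it assumes that $m$ and $M$ are known. We have counted its products with $A$, but have analyzed neither its other arithmetic costs nor its rounding errors. The proof of Lemma 2.1 builds the new directions from the eigenvectors of a slightly perturbed pencil, and an efficient and stable version of this construction remains to be developed. The exact value of $c_s$ when $\tau_s>\sqrt{\delta_s}$ also remains open; (12) determines it within a factor of two.
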